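# Cost-Constrained Regression When the Training Data Obey the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cost-constrained regression limits the tests ordered for a future patient, but it is usually trained on complete records. We ask how many patients are needed when every training record must obey the same budget. For squared loss, arbitrary costs, and any distribution whose affordable linear combinations have bounded kurtosis, we show that polynomially many patients, in the dimension $p$ and in $1/\epsilon$, suffice to come within a factor $1+\epsilon$ of the risk of the best affordable linear predictor. No eigenvalue condition, coefficient bound or correct model is needed. The running time is not polynomial. For Gaussian data, unit costs and a budget of $k$ tests, we prove corresponding lower bounds. If $20\le k\le p/100$ and $\epsilon$ is at most a small multiple of $p^{-1/2}$, the minimax sample size is $p^2k/\epsilon^2$ up to logarithmic factors. If $k\le p/2$ and the data are collected in $r$ waves, it is $\binom pk^{1/r}$ up to factors polynomial in $p$ and $1/\epsilon$. A study planned in advance can therefore need exponentially more patients than a sequential one.

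*Key words and phrases:* budget, cost constraint, minimax sample size, missing by design, sequential design

## 1. Introduction

Clinical measurements cost money and time, and a prediction rule is useful only if its inputs are affordable. Cost-constrained regression seeks the best rule whose covariates fit within a budget. In the diabetes data analyzed by Hyun and Wang (in press), the 45 variables cost \$155 together, while the budget for one patient may be \$10 or \$50.

Their method, like that of Yu, Fu and Liu (2022), is fitted to complete records. Each training patient thus receives \$155 of tests so that later patients can receive \$10 of tests. If the budget represents a limit on blood volume, interview length or privacy, complete records may never exist. This raises our central question: can the best affordable model be learned from records that are themselves affordable?

One could test every affordable set of covariates, but there are exponentially many. One could instead estimate covariances two variables at a time, but the errors are then amplified by collinearity. Collinearity cannot be assumed away here, since cheap variables are useful as proxies exactly when they are strongly correlated with expensive ones. We show that a sequential study avoids both difficulties.

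### 1.1 Problem Statements

Let $y$ be a response and $x\in\mathbb R^p$ a covariate vector, with costs $c_j\ge0$ and budget $C\ge0$. A *panel* is a set $S\subseteq\{1,\dots,p\}$ with $\sum_{j\in S}c_j\le C$. Let $\mathcal F$ be the family of panels and $M=|\mathcal F|$. The target is

$$\mathcal R^*=\min_{\operatorname{supp}\beta\in\mathcal F}\mathcal R(\beta),\qquad \mathcal R(\beta)=\mathbb E(y-x^\top\beta)^2. \tag{1.1}$$

**Definition 1.** A *protocol* of size $n$ enrolls at most $n$ independent patients. For each patient it chooses a panel $S$, using earlier records and independent randomness, and then records $(y,x_S)$. It returns $\hat\beta$ with support in $\mathcal F$. It uses $r$ *waves* if the patients form at most $r$ batches, with the size and panels of each batch chosen before any record of that batch is seen.

Write $z=(y,x)$, with $y$ as coordinate $0$. Let $V_S$ be the space of vectors supported on $S\cup\{0\}$, and put $V=\bigcup_{S\in\mathcal F}V_S$. Define $Q(v)=\mathbb E(v^\top z)^2$, so that $\mathcal R(\beta)=Q((1,-\beta))$. Our only distributional assumption is that, for a known $K\ge1$,

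$$\mathbb E(v^\top z)^4\le K\,Q(v)^2<\infty\qquad\text{for all }v\in V. \tag{1.2}$$

Every Gaussian law satisfies (1.2) with $K=3$, even when its covariance is singular.

Let $\mathcal E=\operatorname{span}\{vv^\top:v\in V\}$, with the Frobenius inner product. Its dimension $D\le(p+1)(p+2)/2$ is the number of second moments that can be observed. These moments form a matrix $\Sigma\in\mathcal E$ with $Q(v)=v^\top\Sigma v$ on $V$. For an error probability $\alpha\in(0,1/2]$, put

$$L=\lceil\log(2M/\alpha)\rceil .$$

Note that $M\le2^p$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 1.2 Literature review

Problem (1.1) is NP-hard even with complete information (Natarajan, 1995). Hyun and Wang (in press) give a fast algorithm with an error bound for weakly correlated designs. Xu, Xu and Zhou (2026) study regret under a budget that applies at deployment.

Incomplete records are collected deliberately in split questionnaires (Raghunathan and Grizzle, 1995). Covariance estimates from incomplete data have absolute error guarantees, and their use in regression relies on eigenvalue conditions (Loh and Wainwright, 2012; Lounici, 2014).

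In machine learning, Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) learn norm-bounded predictors from a few attributes per example, and Zolghadr et al. (2013) study online learning with costly features. The closest result for sparse predictors is that of Foster, Kale and Karloff (2016). They obtain regret bounds with polynomial dependence on $p$, even for adversarial data, but assume bounded norms and observe at least $k+2$ attributes to compete with $k$. Efficient methods are known under restricted isometry or eigenvalue conditions (Kale et al., 2017; Murata and Suzuki, 2018).

Since $Q(v)$ is linear in $vv^\top$, our problem is also a linear bandit problem (Soare, Lazaric and Munos, 2014; Maiti, Xu and Jamieson, 2026). Weltz et al. (2023) use this lifting to estimate variances. These methods give errors relative to a known noise scale. Here the scale is $Q(v)$ itself, which is unknown and can vary without bound. To our knowledge, no polynomial sample bound was available without restrictions on eigenvalues or norms, even for Gaussian data with unit costs.

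### 1.3 Our contributions

Under (1.2), we attain risk $(1+\epsilon)\mathcal R^*$ with $O(KDL(L+\epsilon^{-2}))$ patients, for arbitrary costs. For Gaussian data with unit costs, we show that the leading term is optimal up to logarithms in the range stated in the abstract. In the same setting we determine, up to polynomial factors, how the sample size depends on the number of waves. We also show that the upper bound has no analogue for logistic loss.

The upper bound combines three known ideas:

- determinant maximization (Kiefer and Wolfowitz, 1960; Madan et al., 2019; Bhaskara, Mahabadi and Vakilian, 2023);
- elimination by random sampling (Clarkson, 1995; Gärtner and Welzl, 2001; Kane et al., 2017);
- medians of means over Vapnik–Chervonenkis (VC) classes (Depersin, 2020).

The new point is that they yield a checkable certificate of relative accuracy, at a cost independent of the conditioning. One lower bound uses the moment matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

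Section 2 describes the protocols, Section 3 states the bounds, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2. Budgeted Training by Elimination

We first show that records from a few random panels determine $Q$ on most other panels. We then apply this fact repeatedly.

### 2.1 Designs from pilot estimates

A *pilot* for $S$ is a function $\mu_S$ on $V_S$. It is *valid* if $Q/2\le\mu_S\le3Q/2$ there. Given a pilot, choose a positive semidefinite quadratic form $P_S$ on $V_S$ with $2\mu_S\le P_S\le6\mu_S$. For a valid pilot, $3Q$ is one possible choice, and every choice satisfies

$$Q\le P_S\le9Q\quad\text{on }V_S. \tag{2.1}$$

We attach to $S$ finitely many labelled *items* in $\mathcal E$, of two kinds.

- The *probes* are the matrices $uu^\top$, where $u$ ranges over a $1/4$-net of the unit sphere of a complement of $\ker P_S$, in the norm $P_S^{1/2}$.
- The *nulls* are the matrices $uv^\top+vu^\top$, where $u$ and $v$ range over bases of $\ker P_S$ and $V_S$. They record exact collinearities.

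For $\eta>0$, let $\phi_\eta=\phi$ for a probe and $\phi_\eta=\phi/\eta$ for a null. A *design* $T$ is a list of $2D$ items, with repetition allowed. Order the designs by the value of

$$\det\Big(\eta I+\sum_{\phi\in T}\phi_\eta\otimes\phi_\eta\Big) \tag{2.2}$$

for all sufficiently small $\eta$, where the operator acts on $\mathcal E$. This is well defined because (2.2) is rational in $\eta$. Break ties by a fixed order on lists of labels. For a nonempty $\mathcal G\subseteq\mathcal F$, let $T(\mathcal G)$ be the highest design made of items from panels in $\mathcal G$.

Let $u_1u_1^\top,\dots,u_du_d^\top$ be the probes in $T$, and let $\mathcal E_T\subseteq\mathcal E$ be the orthogonal complement of its nulls. Define

$$\|E\|_T^2=\sum_{i=1}^d(u_i^\top Eu_i)^2,\qquad w_T(v)=\sup\{|v^\top Ev|:E\in\mathcal E_T,\ \|E\|_T\le1\}.$$

The *width* $w_T(v)\in[0,\infty]$ measures how errors at the probes propagate to $v$. We say that $T$ *covers* $S$ if $w_T\le18Q$ on $V_S$.

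**Theorem 1.** *Fix valid pilots for all panels in a nonempty family $\mathcal U\subseteq\mathcal F$.*

*(i) For every nonempty $\mathcal G\subseteq\mathcal U$, the design $T=T(\mathcal G)$ covers every panel in $\mathcal G$, and $\Sigma\in\mathcal E_T$.*

*(ii) Let $t\ge1$ be an integer, and let $\mathcal G$ be a uniformly random subset of $\mathcal U$ of size $\min(t,|\mathcal U|)$. The expected number of panels in $\mathcal U$ not covered by $T(\mathcal G)$ is at most $2D|\mathcal U|/t$.*

The proof is in Supplement S1. Computing $T(\mathcal G)$ and its widths requires pilots only for $\mathcal G$.

### 2.2 The elimination algorithm

Let $B\lesssim L$ be the odd integer given by Lemma S1. Given pilots for $\mathcal G$, the procedure $\mathrm{Estimate}(\mathcal G,\delta)$ works as follows.

It computes $T=T(\mathcal G)$. For each probe $u_iu_i^\top$, it observes the corresponding panel on $B$ new groups of $n_\delta=\lceil K(108/\delta)^2\rceil$ patients. Let $Y_{li}$ be the mean of $(u_i^\top z)^2$ in group $l$. Let $\hat\Sigma_l$ be the minimum norm minimizer of $\sum_i(Y_{li}-u_i^\top Eu_i)^2$ over $E\in\mathcal E_T$. The procedure returns $w_T$ and

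$$\hat Q(v)=\operatorname*{median}_{1\le l\le B}\ v^\top\hat\Sigma_lv .$$

**Algorithm 1.** *Input:* a number of rounds $r\le L$ and an accuracy $\delta\le1/3$. Set $\mathcal U=\mathcal F$ and $t=\lceil2De^{L/r}\rceil$. Repeat the following steps $r$ times, or until $\mathcal U$ is empty.

1. Draw a uniformly random $\mathcal G\subseteq\mathcal U$ of size $\min(t,|\mathcal U|)$.
2. Observe each $S\in\mathcal G$ on $B$ groups of $\lceil36K\rceil$ patients. Let $\mu_S(v)$ be the median of the group means of $(v^\top z)^2$.
3. Run $\mathrm{Estimate}(\mathcal G,\delta)$.
4. For every $S\in\mathcal U$ with $w_T\le36\hat Q$ on $V_S$, store $\hat Q_S=\hat Q|_{V_S}$ and remove $S$ from $\mathcal U$.

Step 4 can remove panels that were never observed. We use the algorithm in two ways.

The *sequential protocol* runs it with $r=L$ and $\delta=1/3$. It then uses the stored functions as pilots for all of $\mathcal F$, runs $\mathrm{Estimate}(\mathcal F,\epsilon/5)$, and replaces each $\hat Q_S$ by the new estimate.

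The *$r$-wave protocol* runs it for $\min(r,L)$ rounds with $\delta=\epsilon/5$. In Step 2 it also collects $2DBn_\delta$ reserve records for each sampled panel. Step 3 uses these records, so each round is one wave.

Both protocols return a $\hat\beta$ that minimizes $\hat Q_S((1,-\beta))$ to within a factor $1+\epsilon/5$, over $S\in\mathcal F$ and $\operatorname{supp}\beta\subseteq S$. They return $0$ if a required choice does not exist or if $\mathcal U$ remains nonempty. All choices are semialgebraic and can be made measurably.

## 3. Theoretical Analysis

**Theorem 2.** *Assume (1.2), and let $\epsilon\in(0,1]$. For arbitrary costs and budget, each protocol above satisfies, with probability at least $1-\alpha$,*

$$|\hat Q_S(v)-Q(v)|\le\epsilon\,Q(v)\quad(S\in\mathcal F,\ v\in V_S),\qquad \mathcal R(\hat\beta)\le(1+\epsilon)\mathcal R^* .$$

*The sequential protocol uses at most $2L+1$ waves and has size*

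$$n\lesssim KDL\,(L+\epsilon^{-2}). \tag{3.1}$$

*For every $r\ge1$, the $r$-wave protocol has size*

$$n\lesssim KD^2L^2\,(M/\alpha)^{1/r}\,\epsilon^{-2}. \tag{3.2}$$

The theorem evaluates every affordable linear model at once. In particular, it estimates the second moment matrix of every panel in relative spectral error, although most panels may never be observed.

For the remaining results, let $c_j=1$ and $C=k$. The leading term of (3.1) is then of order at most $p^2k\log(ep/k)/\epsilon^2$ for fixed $K$ and $\alpha$. One might expect a larger budget to help, since a record contains about $k^2$ pairs of covariates. The next theorem shows that in the worst case it does not.

**Theorem 3.** *There are absolute constants $a_1,a_2>0$ with the following property. Let $20\le k\le p/100$ and $0<\epsilon\le a_1\sqrt{k/p}/\log k$. For every protocol of size*

$$n\le a_2\,\frac{p^2k}{\epsilon^2\log k},$$

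*there is a nondegenerate centered Gaussian law with $\mathbb Ey^2=1$ under which $\mathcal R(\hat\beta)>(1+\epsilon)\mathcal R^*$ with probability greater than $1/2$.*

With complete Gaussian records, Lemma S1 shows that $O(k\log(p/k)/\epsilon^2)$ patients suffice. In this range, the training budget therefore multiplies the minimax sample size by at least $p^2$, up to logarithms.

We next show that the exponent $1/r$ in (3.2) is exact. The bound also allows a larger budget during training.

**Theorem 4.** *Let $1\le k\le b\le p$ and $r\ge1$, and allow each training record to contain $b$ covariates. Consider a protocol with $r$ waves and size*

$$n<\frac{\binom pk^{1/r}}{4(k+1)\binom bk}.$$

*For every $\eta>0$, there is a nondegenerate centered Gaussian law with $\mathbb Ey^2=1$ and $\mathcal R^*\le\eta$ under which $\mathcal R(\hat\beta)\ge1$ with probability greater than $1/4$.*

Thus an almost perfect affordable predictor exists, yet the protocol often does no better than predicting zero. The example has $k-1$ nuisance factors and measurement errors of very different sizes. Removing the factors from $k$ measurements leaves one residual, which is dominated by the noisiest measurement.

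**Corollary 1.** *Let $n_r$ be the smallest size of an $r$-wave protocol that achieves $\mathcal R(\hat\beta)\le(1+\epsilon)\mathcal R^*$ with probability at least $3/4$ for every centered Gaussian law. Let $n_\infty$ be the same quantity with no limit on the waves.*

*(i) If $20\le k\le p/100$ and $\epsilon\le a_1p^{-1/2}$, then*

$$\frac{p^2k}{\epsilon^2\log k}\lesssim n_\infty\lesssim\frac{p^2k\log(p/k)}{\epsilon^2}.$$

*(ii) If $1\le k\le p/2$, $r\ge1$ and $\epsilon\le1$, then*

$$\frac1{4(k+1)}\binom pk^{1/r}\le n_r\lesssim\frac{p^7}{\epsilon^2}\binom pk^{1/r}.$$

This follows from Theorems 2–4 with $K=3$, $\alpha=1/4$ and $b=k$, using $M\le(k+1)\binom pk$ and $L\lesssim k\log(ep/k)\le p$. For fixed $\epsilon$ and $k\le\sqrt p$, it shows that order $k$ waves are necessary and sufficient for a sample size polynomial in $p$.

The algorithm of Hyun and Wang (in press) extends from squared loss to logistic loss. Theorem 2 does not, even for bounded covariates with no near collinearity.

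**Proposition 1.** *For each even $k\ge4$ there is $\epsilon_k>0$ such that the following holds for all $p\ge k$. Suppose that, for every law on $\{\pm1\}^{p+1}$ with $\mathbb Exx^\top\succeq I/2$, a protocol comes within $\epsilon_k$ of the smallest affordable logistic risk with probability at least $3/4$. Then $n\ge\frac34\binom pk-1$.*

## 4. Conclusion

For squared loss and bounded kurtosis, the best affordable linear model can be learned from polynomially many affordable records, however collinear the covariates are. In the worst case this requires revising the study as data arrive, and Corollary 1 quantifies the benefit of each revision.

The results concern sample size only, since our protocols enumerate the panels. The Gaussian lower bounds use severely ill-conditioned laws, and better-conditioned problems can be easier. We have not closed the logarithmic gap in Corollary 1(i), determined the rate for larger $\epsilon$, or shown that the term $KDL^2$ in (3.1) is necessary.

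## References

Bhaskara, A., S. Mahabadi, and A. Vakilian (2023). Tight bounds for volumetric spanners and applications. arXiv:2310.00175.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics 39*, 1012–1041.

Cesa-Bianchi, N., S. Shalev-Shwartz, and O. Shamir (2011). Efficient learning with partially observed attributes. *Journal of Machine Learning Research 12*, 2857–2878.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM 42*, 488–499.

Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

Foster, D., S. Kale, and H. Karloff (2016). Online sparse linear regression. *Conference on Learning Theory*.

Gärtner, B. and E. Welzl (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry 25*, 569–590.

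Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning 18*, 131–148.

Hyun, H. J. and X. Wang (in press). Fast cost-constrained high dimensional regression. *Statistica Sinica*. doi:10.5705/ss.202024.0331.

Kale, S., Z. Karnin, T. Liang, and D. Pál (2017). Adaptive feature selection: Computationally efficient online sparse linear regression under RIP. *International Conference on Machine Learning*.

Kane, D. M., S. Lovett, S. Moran, and J. Zhang (2017). Active classification with comparison queries. *Symposium on Foundations of Computer Science*.

Kiefer, J. and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics 12*, 363–366.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

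Loh, P.-L. and M. J. Wainwright (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *The Annals of Statistics 40*, 1637–1664.

Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli 20*, 1029–1058.

Madan, V., M. Singh, U. Tantipongpipat, and W. Xie (2019). Combinatorial algorithms for optimal design. *Conference on Learning Theory*.

Maiti, A., Y. Xu, and K. Jamieson (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.

Murata, T. and T. Suzuki (2018). Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. *Advances in Neural Information Processing Systems 31*.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing 24*, 227–234.

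Raghunathan, T. E. and J. E. Grizzle (1995). A split questionnaire survey design. *Journal of the American Statistical Association 90*, 54–63.

Soare, M., A. Lazaric, and R. Munos (2014). Best-arm identification in linear bandits. *Advances in Neural Information Processing Systems 27*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Weltz, J., T. Fiez, A. Volfovsky, E. Laber, B. Mason, H. Nassif, and L. Jain (2023). Experimental designs for heteroskedastic variance. *Advances in Neural Information Processing Systems 36*.

Xu, Z., X. Xu, and D. Zhou (2026). Prediction with foundation models under deployment budgets. arXiv:2611.12466.

Yu, G., H. Fu, and Y. Liu (2022). High-dimensional cost-constrained regression via nonconvex optimization. *Technometrics 64*, 52–64.

Zolghadr, N., G. Bartók, R. Greiner, A. György, and C. Szepesvári (2013). Online learning with costly features and labels. *Advances in Neural Information Processing Systems 26*.

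## Supplementary Material

### S1. Proof of Theorem 1

(i) Let $A$ be the operator in (2.2) for $T=T(\mathcal G)$. Take $\eta$ small enough that $T$ maximizes the determinant, and put $\tau_{\phi\psi}=\langle\phi_\eta,A^{-1}\psi_\eta\rangle$. Since $\sum_{\phi\in T}\tau_{\phi\phi}\le D$, some $\phi\in T$ has $\tau_{\phi\phi}\le1/2$.

Let $\psi$ be an item of a panel $S\in\mathcal G$. By the matrix determinant lemma, replacing $\phi$ by $\psi$ multiplies the determinant by

$$(1-\tau_{\phi\phi})(1+\tau_{\psi\psi})+\tau_{\phi\psi}^2 .$$

This factor is at most one, so $\tau_{\psi\psi}\le1$. For $E\in\mathcal E_T$, the Cauchy–Schwarz inequality gives

$$\langle\psi_\eta,E\rangle^2\le\langle E,AE\rangle=\eta\|E\|_F^2+\|E\|_T^2 .$$

Letting $\eta\to0$, we find that $E$ is orthogonal to every null of $S$, and that $|u^\top Eu|\le\|E\|_T$ for every probe $uu^\top$ of $S$.

The first fact shows that $v^\top Ev$, for $v\in V_S$, does not depend on the component of $v$ in $\ker P_S$. On the complement, the absolute value of a quadratic form on the unit sphere is at most twice its maximum on a $1/4$-net. Hence, by (2.1),

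$$|v^\top Ev|\le2P_S(v)\|E\|_T\le18Q(v)\|E\|_T ,$$

and $T$ covers $S$. Finally, $u\in\ker P_S$ implies $u^\top z=0$ almost surely. Thus $\Sigma$ is orthogonal to all nulls.

(ii) If $|\mathcal U|\le t$, apply (i). Otherwise, draw a uniform $(t+1)$-subset $\mathcal G'$ of $\mathcal U$ and a uniform member $S$ of it. Set $\mathcal G=\mathcal G'\setminus\{S\}$. Then $\mathcal G$ is a uniform $t$-subset, and $S$ is uniform outside it.

The design $T(\mathcal G')$ uses items of at most $2D$ panels. If $S$ is not one of them, then $T(\mathcal G)=T(\mathcal G')$, which covers $S$ by (i). The expected number of uncovered panels is therefore at most $(|\mathcal U|-t)\,2D/(t+1)$. $\square$

### S2. Proof of Theorem 2

**Lemma S1.** *There is an odd integer $B\lesssim L$ with the following property. Let $Z_1,\dots,Z_B$ be i.i.d. random symmetric matrices. With probability at least $1-e^{-4L}$, simultaneously for all $v\in V$ such that $v^\top Z_1v$ has finite variance,*

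$$\Big|\operatorname*{median}_l\,v^\top Z_lv-\mathbb E\,v^\top Z_1v\Big|\le3\operatorname{sd}(v^\top Z_1v).$$

*Proof.* We use two standard facts.

- Sets defined by one polynomial inequality of degree two in $d$ real parameters have VC dimension $\lesssim d$ (Goldberg and Jerrum, 1995).
- For a class of VC dimension $d$, all empirical frequencies are within $O(\sqrt{(d+s)/B})$ of the probabilities, except with probability $e^{-s}$. This is Theorem 8.3.23 of Vershynin (2018) combined with the bounded differences inequality.

Fix $S$, and apply these facts to the sets $\{Z:v^\top Zv>a\}$ and $\{Z:v^\top Zv<a\}$, with $v\in V_S$ and $a\in\mathbb R$. Subsets of panels are panels, so $|S|\le\log_2M\lesssim L$. For a suitable $B\lesssim L$, all frequencies are thus within $1/4$ of the probabilities, except with probability $e^{-5L}$. Take a union bound over the $M\le e^L$ panels.

By Chebyshev's inequality, each tail beyond three standard deviations has probability at most $1/9$. Its frequency is below $1/2$, so it cannot contain the median. $\square$

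*One round.* Imagine that Step 2 is performed for every panel in $\mathcal U$, independently of $\mathcal G$, while the algorithm sees only the pilots for $\mathcal G$. This does not change the law of the algorithm. By (1.2), a group mean in Step 2 has standard deviation at most $Q(v)/6$. Each pilot is therefore valid on its event from Lemma S1.

Condition on valid pilots and on $\mathcal G$. Define $\mathcal A:\mathcal E_T\to\mathbb R^d$ by $\mathcal AE=(u_i^\top Eu_i)_i$. If $w_T(v)<\infty$, there is a vector $a$ in the range of $\mathcal A$ such that $\|a\|=w_T(v)$ and $v^\top Ev=\langle a,\mathcal AE\rangle$ on $\mathcal E_T$. Since $\mathcal A\hat\Sigma_l$ is the projection of $Y_l$ on that range,

$$v^\top\hat\Sigma_lv=\langle a,Y_l\rangle .$$

This variable has mean $Q(v)$, because $\Sigma\in\mathcal E_T$. Its variance is at most $Kw_T(v)^2/n_\delta$, because the $Y_{li}$ are independent and $Q(u_i)\le1$. On the event from Lemma S1,

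$$|\hat Q(v)-Q(v)|\le\frac{\delta}{36}\,w_T(v)\qquad\text{for all }v\in V. \tag{S.1}$$

A panel that passes the test in Step 4 therefore satisfies

$$|\hat Q_S-Q|\le\delta\,\hat Q_S\quad\text{on }V_S. \tag{S.2}$$

Every covered panel passes the test. Indeed, (S.1) gives $\hat Q\ge Q/2$ on $V_S$, and so $w_T\le18Q\le36\hat Q$ there.

*All rounds.* Either protocol invokes Lemma S1 at most $(L+1)(M+1)\le e^{2L}$ times, counting the imagined pilots. All these events hold except with probability $e^{-2L}\le\alpha/2$.

Let $X_j$ be $|\mathcal U|$ after round $j$, multiplied by the indicator that all events so far hold. Theorem 1(ii) gives $\mathbb EX_j\le(2D/t)\,\mathbb EX_{j-1}$. After the last round, this expectation is at most $Me^{-L}\le\alpha/2$. Hence, with probability at least $1-\alpha$, all events hold and $\mathcal U$ becomes empty.

For the $r$-wave protocol, this gives (S.2) on every panel with $\delta=\epsilon/5$. For the sequential protocol, (S.2) with $\delta=1/3$ gives $3Q/4\le\hat Q_S\le3Q/2$. The stored functions are thus valid pilots. The final design covers every panel by Theorem 1(i), and (S.2) again holds with $\delta=\epsilon/5$.

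It follows that $|\hat Q_S-Q|\le\delta Q/(1-\delta)\le\epsilon Q$. An approximate minimizer exists, since the infimum is positive when $\mathcal R^*>0$ and is attained when $\mathcal R^*=0$. It satisfies

$$\mathcal R(\hat\beta)\le\frac{(1+\delta)^2}{1-\delta}\,\mathcal R^*\le(1+\epsilon)\mathcal R^* .$$

*Sample sizes.* The sequential protocol has $t\lesssim D$. Each of its $L$ rounds uses two waves and $O(KDL)$ patients. Its last wave uses $O(KDL/\epsilon^2)$ patients. This proves (3.1).

The $r$-wave protocol has at most $L$ rounds and $t\lesssim D(M/\alpha)^{1/r}$. It uses $O(KDL/\epsilon^2)$ patients per sampled panel. This proves (3.2). $\square$

### S3. Proof of Theorem 3

Both Gaussian lower bounds use the following fact. Let $X\sim N(0,\Gamma)$ with $\Gamma\succeq s^2I$, and let $(Y,H)$ be independent of $X$. Conditioning on $(Y,H)$ and comparing shifted Gaussians gives

$$d_{\rm TV}\{(Y,X+H),(Y,X)\}\le\mathbb E\|H\|/s. \tag{S.3}$$

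Put $m=\lfloor k/4\rfloor$, $N_1=\lfloor p/4\rfloor$ and $N_2=\lfloor p/(4m)\rfloor$. Among the $p$ coordinates, designate three disjoint groups:

- $N_1$ *private* coordinates, indexed by $i$;
- a *pool* of $N_1$ coordinates;
- $2mN_2$ *paired* coordinates $(h,g,\pm)$, with $h\le N_2$ and $g\le m$.

**Step 1: a subspace with few kinds of sparse vectors.** We first choose subsets $G_1,\dots,G_{N_1}$ of the pool, each of size $k-m-1$, with pairwise intersections of size at most $\lceil k/2\rceil-2$. Since $\lceil k/2\rceil-1\ge k/3$, a random subset violates this condition against a fixed one with probability at most $2^k(k/N_1)^{k/3}$. As $N_1\ge24k$ and $k\ge20$,

$$N_1(8k/N_1)^{k/3}\le8k\,3^{1-k/3}<1,$$

so the subsets can be chosen one at a time. They satisfy $|G_i\cup G_{i'}|\ge k$ for $i\ne i'$.

Let $a_i\in\mathbb R^p$ have entry $1$ at private coordinate $i$, generic nonzero entries on $G_i$, and zeros elsewhere. Consider $\sum_{i\in I}\lambda_ia_i$ with $|I|\ge2$ and all $\lambda_i\ne0$. We claim that it vanishes at no more than $|I|-1$ points of $\bigcup_{i\in I}G_i$.

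To see this, fix $I$ and $|I|$ such points, and scale one coefficient to $1$. Each vanishing condition can be solved for a different pool entry, while only $|I|-1$ coefficients are free. The exceptional arrays of entries therefore form a smooth image of a set of lower dimension, and have measure zero. There are finitely many choices of $I$ and of the points, which proves the claim. Counting private coordinates, every such combination has at least $|I|+k-(|I|-1)>k$ nonzero entries.

Call a pair $q=(i,h)$ a *cell*. There are $N=N_1N_2\gtrsim p^2/k$ cells, and $N\ge100$. For $\sigma\in\{\pm1\}^m$, define the *arm*

$$v_{q,\sigma}=a_i+\sum_{g=1}^me_{(h,g,\sigma_g)} .$$

It has exactly $k$ nonzero entries. Let $W$ be the span of all arms, and let $W_S$ consist of the vectors in $W$ supported on $S$.

A vector $v\in W$ equals $\sum_i\lambda_ia_i$ outside the paired coordinates. The sum $t_h=v_{(h,g,+)}+v_{(h,g,-)}$ does not depend on $g$, and $\sum_ht_h=\sum_i\lambda_i$. Suppose that $v$ has at most $k$ nonzero entries. Then at most one $\lambda_i$ is nonzero. If one is, it uses $k-m$ entries and forces some $t_h\ne0$. The remaining $m$ entries must lie one in each pair of block $h$, so $v$ is a multiple of an arm.

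For every panel $S$, one of two cases therefore holds:

- (a) $S$ is the support of an arm, and $W_S$ is the line spanned by that arm;
- (b) every vector in $W_S$ vanishes on the private coordinates.

**Step 2: reduction to a bandit problem.** Give each cell a parameter $\theta_q\in[-\gamma,\gamma]^m$, where $m\gamma\le1/4$. Arrange these parameters in an $N_1\times mN_2$ matrix $\Theta$. Call $\Theta$ *admissible* if $\|\Theta\|_{\rm op}<(2m)^{-1/2}$.

For admissible $\Theta$, let $\xi$ be a centered Gaussian vector supported on the private and paired coordinates. Their variances are $1/2$ and $1/(2m)$, respectively. The only other nonzero covariances are

$$\operatorname{Cov}(\xi_i,\xi_{(h,g,\pm)})=\mp\theta_{(i,h),g}/2 .$$

The off-diagonal block has norm $\|\Theta\|_{\rm op}/\sqrt2<1/(2\sqrt m)$, so the covariance is positive definite on these coordinates.

Let $\mathbf 1$ be the indicator vector of the private coordinates. Let $\zeta$ be standard Gaussian on $W^\perp$ and $y\sim N(0,1)$, with $\zeta,y,\xi$ independent. For $\Lambda\ge1$, set

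$$x=\Lambda\zeta+y\mathbf 1+\xi .$$

The law of $(y,x)$ is nondegenerate, since a nonzero vector in $W$ has a nonzero private or paired entry. For an arm,

$$v_{q,\sigma}^\top x=y+v_{q,\sigma}^\top\xi,\qquad \operatorname{Var}(v_{q,\sigma}^\top\xi)=u_{q,\sigma}:=1-\langle\sigma,\theta_q\rangle\in[3/4,5/4].$$

The vector $\zeta_S$ is a nondegenerate Gaussian on the orthogonal complement of $W_S$ in $\mathbb R^S$. By (S.3), replacing $\xi_S$ by its projection on $W_S$ changes the law of a record by $o(1)$ in total variation as $\Lambda\to\infty$. In case (b), the modified law does not depend on $\Theta$. In case (a), it can be generated from one draw of $N(0,u_{q,\sigma})$.

Up to an error $o(1)$, a protocol is thus a bandit algorithm that makes at most $n$ pulls, where pulling an arm returns a draw of $N(0,u_{q,\sigma})$. This bandit problem is defined for inadmissible $\Theta$ as well.

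The risk is

$$\mathcal R(\beta)=\Lambda^2\operatorname{dist}(\beta,W)^2+(1-\mathbf 1^\top\beta)^2+\operatorname{Var}(\beta^\top\xi).$$

As $\Lambda\to\infty$, its minimizers on $\mathbb R^S$ stay bounded, and their limit points lie in $W_S$. Hence the smallest risk on $S$ tends to

$$\frac{u_{q,\sigma}}{1+u_{q,\sigma}}\ \text{ in case (a)},\qquad 1\ \text{ in case (b)}. \tag{S.4}$$

**Step 3: the priors.** Let $J$ be the smallest even integer with $m(e/4)^J\le0.01$, so that $J\lesssim\log k$. We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem that the best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $J$ has error of order $1/J$. They give symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$, with equal moments up to order $J$, such that

$$\Delta:=\int|t|\,d\nu_1-\int|t|\,d\nu_0\gtrsim1/J .$$

By Carathéodory's theorem, we may take them finitely supported.

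If $16/(m\Delta^2)>0.01$, then $m$ is bounded by an absolute constant. In this *bounded case*, we instead take $\nu_0$ to be the point mass at $0$ and $\nu_1$ to be uniform on $\{\pm1\}$, so that $\Delta=1$.

Set $\gamma=12\epsilon/(m\Delta)$. For small $a_1$ we have $m\gamma\le1/4$. For $j=0,1$, let $\pi_j$ be the law of $\gamma$ times $m$ independent draws from $\nu_j$, conditioned on the $\ell_1$ norm being within $m\gamma\Delta/4$ of its mean. The conditioning removes probability at most $0.01$. This follows from Chebyshev's inequality, and is trivial in the bounded case.

Under $\mathbb P_0$, all cells have independent parameters from $\pi_0$. Under $\mathbb P_q$, cell $q$ uses $\pi_1$ instead. Given their magnitudes, the entries of $\Theta$ are independent, centered and bounded by $\gamma$. Such a matrix, with at most $p$ rows and columns, has expected operator norm $\lesssim\gamma\sqrt p$ (Vershynin, 2018, Theorem 4.4.5). For small $a_1$, the matrix $\Theta$ is therefore admissible with probability at least $0.99$.

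Under $\mathbb P_q$, we have $\|\theta_q\|_1\ge\|\theta_{q'}\|_1+6\epsilon$ for every $q'\ne q$. The derivative of $u/(1+u)$ exceeds $1/6$ on $[3/4,5/4]$. By (S.4), the limiting optimal risk is at most $1/2$. Every panel other than the supports of the arms in cell $q$ has limiting excess risk at least $\epsilon$.

**Step 4: the special cell is hard to recognize.** Let $A_q$ be the event that cell $q$ is pulled at most $n_0$ times and that $\operatorname{supp}\hat\beta$ is not the support of an arm in cell $q$. We claim that

$$|\mathbb P_0(A_q)-\mathbb P_q(A_q)|\le0.03\qquad\text{for some }n_0\gtrsim\frac{m^2}{\epsilon^2\log k}. \tag{S.5}$$

To determine $A_q$, we may stop the algorithm as soon as it requests more than $n_0$ pulls in cell $q$. In the bounded case, each such pull contributes $O(\epsilon^2)$ to the Kullback–Leibler divergence. Pinsker's inequality then gives (S.5), with $n_0$ a small multiple of $\epsilon^{-2}$.

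Otherwise, put $\rho=4\gamma<1/4$ and $n_0=J/\rho^2$, which has the required order. Fix all parameters except $t=\theta_{q,g}$, and let $F(t)$ be the probability of $A_q$. It is an integral of a product of Gaussian densities

$$\varphi_u(s)=(2\pi u)^{-1/2}e^{-s^2/(2u)}.$$

Along any run, at most $n_0$ factors depend on $t$. They have $u=u_0\pm t$, with $u_0\ge3/4$ real. For complex $|t|\le\rho$ we have $\operatorname{Re}u>1/2$, and

$$\int|\varphi_u(s)|\,ds=\Big\{1+\Big(\frac{\operatorname{Im}u}{\operatorname{Re}u}\Big)^2\Big\}^{1/4}\le e^{\rho^2}.$$

Normalizing each $|\varphi_u|$ defines a probability law for the stopped run. Thus the integral converges absolutely, and $F$ extends analytically to this disc with $|F|\le e^{n_0\rho^2}=e^J$.

By Cauchy's estimate, the Taylor coefficient of $F$ of order $j$ is at most $e^J\rho^{-j}$ in modulus. Moment matching gives

$$\Big|\int F(\gamma t)\,d(\nu_1-\nu_0)(t)\Big|\le2e^J\sum_{j>J}4^{-j}\le(e/4)^J .$$

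Changing the laws of the $m$ coordinates of $\theta_q$ one at a time changes the probability of $A_q$ by at most $0.01$. The two conditionings add at most $0.02$. This proves (S.5).

**Step 5: conclusion.** For small $a_2$ we have $n\le Nn_0/4$. The pulls total at most $n$, and the output belongs to at most one cell. Hence

$$\frac1N\sum_q\mathbb P_0(A_q)\ge1-\frac n{Nn_0}-\frac1N\ge0.74 .$$

By (S.5), under the uniform mixture of the $\mathbb P_q$, the event that $A_q$ holds and $\Theta$ is admissible has probability at least $0.70$.

The priors have finite support, so one large $\Lambda$ makes all approximation errors in Step 2 as small as we wish. Some admissible $\Theta$ then satisfies $\mathcal R^*<2/3$ and, with probability greater than $1/2$, $\mathcal R(\hat\beta)\ge\mathcal R^*+3\epsilon/4$. This exceeds $(1+\epsilon)\mathcal R^*$. $\square$

### S4. Proof of Theorem 4

Write $M_0=\binom pk$. For $0\le l\le r$, let $p_l\ge k$ be the smallest integer with $\binom{p_l}k\ge M_0^{1-l/r}$. Then $p_0=p$ and $p_r=k$. Since $\binom{a+1}k\le(k+1)\binom ak$ for $a\ge k$,

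$$\binom{p_l}k\Big/\binom{p_{l-1}}k\le(k+1)M_0^{-1/r}. \tag{S.6}$$

Let $U_0=\{1,\dots,p\}$, and draw $U_l$ uniformly among the $p_l$-subsets of $U_{l-1}$. Set $\lambda(j)=l$ for $j\in U_l\setminus U_{l+1}$ with $l<r$, and $\lambda(j)=r+1$ for $j\in U_r$. Let $\omega$ be an independent uniform sign. Given these parameters and $\tau\in(0,1)$, define

$$x_j=\sum_{a=0}^{k-2}j^a\zeta_a+\tau^{\lambda(j)}\xi_j+\tau^r\omega\,j^{k-1}y,$$

where $y$, the $\zeta_a$ and the $\xi_j$ are independent standard normal variables. This Gaussian law is nondegenerate.

On $U_r$, put $v_j=\prod_{i\in U_r\setminus\{j\}}(j-i)^{-1}$. These divided difference weights annihilate polynomials of degree at most $k-2$, and $\sum_jv_jj^{k-1}=1$. The affordable predictor $\omega\tau^{-r}v$ therefore has risk $\tau^2\|v\|^2\le k\tau^2$.

On the other hand, $\mathcal R(\hat\beta)<1$ requires positive covariance with $y$, that is,

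$$\omega\sum_j\hat\beta_j\,j^{k-1}>0. \tag{S.7}$$

For $1\le l\le r$, define $x^{(l)}$ by deleting the term in $y$ and the terms in $\xi_j$ for $j\in U_l$. The law of $(y,x^{(l)})$ depends only on $U_1,\dots,U_l$.

Suppose that $|S\cap U_l|<k$. No nonzero vector supported on fewer than $k$ points annihilates all polynomials of degree at most $k-2$. It follows that

$$\operatorname{Cov}(x^{(l)}_S)\succeq s_0^2\,\tau^{2(l-1)}I,$$

where $s_0>0$ depends only on $p$ and $k$. The deleted terms have size $O(\tau^l)$. Together with $y$, they are independent of $x^{(l)}$. By (S.3), the laws of $(y,x_S)$ and $(y,x_S^{(l)})$ are within $O(\tau)$ in total variation.

Consider an ideal run in which wave $l$ receives records from $(y,x^{(l)})$. Its output is independent of $\omega$, so (S.7) has probability at most $1/2$.

In this run, the sets chosen for wave $l$ are independent of $U_l$, given $U_1,\dots,U_{l-1}$. By (S.6), each contains $k$ points of $U_l$ with conditional probability at most $\binom bk(k+1)M_0^{-1/r}$. Until this happens, the real and ideal runs can be coupled with total error $O(n\tau)$. Consequently,

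$$\mathbb P\{\mathcal R(\hat\beta)<1\}\le\frac12+n\binom bk(k+1)M_0^{-1/r}+O(n\tau).$$

For small $\tau$, this is less than $3/4$ and $k\tau^2\le\eta$. Some choice of $(U_1,\dots,U_r,\omega)$ therefore has the stated property. $\square$

### S5. Proof of Proposition 1

The logistic risk is $\mathbb E\,\ell(yx^\top\beta)$, with $\ell(u)=\log(1+e^{-u})$. Let $y$ be a uniform sign and $x=yw$, with $w$ independent of $y$.

Under the null law, the $w_j$ are independent signs with $\mathbb P(w_j=1)=e^a/(1+e^a)$. The log odds of $y$ given $x_S$ are then $a\sum_{j\in S}x_j$. All $k$-sets have the same optimal risk, attained with all coefficients equal to $a$. Smaller sets do no better.

Choose a uniformly random $k$-set $S^*$, and add $\lambda\prod_{j\in S^*}w_j$ to the probability mass function of $w_{S^*}$. Keep the other coordinates independent. This leaves the records of every panel other than $S^*$ unchanged in law. It also preserves $\mathbb Exx^\top$, which is at least $I/2$ for small $a$.

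The risk of the predictor $a\sum_{j\in S^*}x_j$ changes by

$$\lambda\sum_{w\in\{\pm1\}^k}\ell\Big(a\sum_jw_j\Big)\prod_jw_j=\lambda\big\{(2a)^k\ell^{(k)}(0)+o(a^k)\big\}\qquad(a\to0).$$

Now $\ell'(u)=\{\tanh(u/2)-1\}/2$, and all odd Taylor coefficients of $\tanh$ are nonzero. Thus $\ell^{(k)}(0)\ne0$ for even $k$. Fix a small $a>0$, and then a small $\lambda$ of the appropriate sign, both depending only on $k$. The law remains a probability law, and the risk decreases by some amount $2\epsilon_k>0$.

A successful protocol must return a vector with support $S^*$. Until it observes $S^*$, its run has the null law. Under that law, $S^*$ equals one of its $n$ panels or its final support with probability at most $(n+1)/\binom pk$. Hence $(n+1)/\binom pk\ge3/4$. $\square$
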